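\pdfoutput=1
\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,cite}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thrm}{Theorem}[section]
\newtheorem{lmm}[thrm]{Lemma}
\newtheorem{crllr}[thrm]{Corollary}
\newtheorem{prpstn}[thrm]{Proposition}
\theoremstyle{definition}
\newtheorem{rmrk}[thrm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathbb H}
\newcommand{\VV}{\mathbb V}
\newcommand{\EE}{\mathbb E}
\newcommand{\calA}{\mathcal A}
\newcommand{\calH}{\mathcal H}
\newcommand{\calJ}{\mathcal J}
\newcommand{\calP}{\mathcal P}
\newcommand{\calQ}{\mathcal Q}
\newcommand{\calS}{\mathcal S}
\newcommand{\calX}{\mathcal X}
\newcommand{\Xd}{\calX^{\mathrm d}}
\newcommand{\Ed}{E^{\mathrm d}}
\newcommand{\Ad}{\calA^{\mathrm d}}
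\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title{Dual companions of maximal regularity spaces\\ and loss of regularity of Lagrange multipliers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study optimal control of parabolic equations governed by a time-dependent symmetric form $a$ on a Gelfand triplet $V\hookrightarrow H\hookrightarrow V'$, with $\|v\|_V^2\le a(t,v,v)\le\kappa\|v\|_V^2$. Suppose that the state has maximal regularity, i.e., it belongs to $H^1(0,T;H)\cap L^\infty(0,T;V)$ for all data in $L^2(0,T;H)\times V$. We ask whether this carries over to the multipliers of $L^2$-tracking problems, which form the dual companion of the state space. The answer is negative. The multiplier always lies in $H^s(0,T;H)$ for some $s>\frac12$, but no such $s$ is valid for all forms. For forms which are nonincreasing in time, every $s<1-\frac1\pi\arcsin\frac{\kappa-1}{\kappa+1}$ is valid, and a nonlocal example shows that this range is exact for each $\kappa>1$. In the same class, a concave modulus of continuity in time excludes the loss of regularity if and only if it satisfies the Dini condition. This condition is necessary already for the one-dimensional heat equation with a real conductivity arbitrarily close to one.
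\end{abstract}

\section{Introduction}
\noindent A model problem in the optimal control of parabolic equations, see, e.g., \cite{Lions71,Troeltzsch}, is
\begin{equation}\label{eq:OCP}
\min_{(y,u)}\ \tfrac12\|y-y_d\|_{L^2(0,T;H)}^2+\tfrac\alpha2\|u\|_{L^2(0,T;H)}^2\quad\mathrm{s.t.}\quad y'+\Lambda y=u,\quad y(0)=0.
\end{equation}
Here, $\alpha>0$ and $(\Lambda y)(t)=a(t,y(t),\cdot)$ for a bounded, coercive and symmetric form $a$ on a Gelfand triplet $V\hookrightarrow H\hookrightarrow V'$. The optimal control is $u^*=\lambda/\alpha$, where the adjoint state solves
\begin{equation}\label{eq:adjoint}
-\lambda'+\Lambda\lambda=y_d-y^*,\qquad\lambda(T)=0.
\end{equation}
Both equations have a right-hand side in $L^2(0,T;H)$ and contain the same operator $\Lambda$. They differ only in the direction of time.

Preuster and Schaller \cite{PS} recently described the regularity of multipliers on the operator level. To a state space $\calX$, an isomorphism $\calA$ expressing the state equation and an embedding $E$ through which the cost factors, they assign a \emph{dual companion} $(\Xd,\Ed,\Ad)$, and they show that the multiplier lies in $\Xd$. For the variational state space $L^2(0,T;V)\cap H^1(0,T;V')$, the adjoint state belongs to the state space again, see \cite[Sec.~5.2]{PS}. Since the control in \eqref{eq:OCP} takes values in $H$, however, one often uses a smaller state space contained in $H^1(0,T;H)$. This leads to the question of the present paper: \emph{if the state has maximal regularity in $H$, how much of it does the dual companion inherit?}

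Deciding whether the state has maximal regularity is known as Lions' problem \cite{Lions61}, see \cite{ADF} for a survey. Sufficient conditions are H\"older continuity of order above $\frac12$ in time \cite{OS}, a modulus of continuity with $\int_0^1\omega(r)r^{-3/2}\dd r<\infty$ \cite{HO}, bounded variation in operator norm \cite{Dier}, fractional Sobolev regularity of order above $\frac12$ \cite{DZ} and, for operators in divergence form, a half derivative in BMO \cite{AE}. These hypotheses are invariant under $t\mapsto T-t$, so they do not distinguish between state and adjoint state. For the critical order $\frac12$, see also \cite{AO}. Counterexamples were given for symmetric forms by Fackler \cite{Fackler}, for complex coefficients in divergence form by Bechtel, Mooney and Veraar \cite{BMV}, and for a real, $\frac12$-H\"older coefficient in one dimension by Niebel \cite{Niebel}. They show that maximal regularity can fail, but not that it can hold in one direction of time and fail in the other. To our knowledge, the latter question has not been studied. A natural test class consists of the forms which are nonincreasing in time, since for them maximal regularity of the state follows from a classical energy estimate, without any continuity assumption.

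\smallskip
\noindent\textbf{Contribution and outline.} We normalize $\|v\|_V^2\le a(t,v,v)\le\kappa\|v\|_V^2$ and set
\begin{equation}\label{eq:skappa}
s_\kappa\coloneqq1-\frac1\pi\arcsin\frac{\kappa-1}{\kappa+1}=\frac12+\frac2\pi\arctan\frac1{\sqrt\kappa}.
\end{equation}
Section~\ref{sec:example} gives, for every $\kappa>1$, an explicit nonincreasing form for which the state lies in $H^1(0,T;H)$ while the multiplier need not lie in $H^{s_\kappa}(0,T;H)$. In Section~\ref{sec:setting}, we fix the notion of maximal regularity, which includes initial values and a uniform bound in $V$, and identify the dual companion.

Section~\ref{sec:main} contains three regularity results. First, for every symmetric form, maximal regularity of the state forces the dual companion into $H^s(0,T;H)$ for some $s>\frac12$, see Theorem~\ref{thm:general}. Symmetry alone gives only $s=\frac12$. Second, for nonincreasing forms, every $s<s_\kappa$ is admissible, so the example is extremal, see Theorem~\ref{thm:sharp}. For $\kappa=3$, for instance, the threshold is $\frac56$. Third, a nonincreasing form loses no regularity if its modulus of continuity satisfies the Dini condition $\int_0^1\omega(r)r^{-1}\dd r<\infty$, see Theorem~\ref{thm:dini}. In particular, any positive H\"older exponent suffices for monotone forms, in contrast to the threshold $\frac12$ for general ones.

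In Section~\ref{sec:heat}, we show that the Dini condition cannot be weakened, even for the one-dimensional heat equation with a real conductivity close to one. After time reversal, this is a counterexample to Lions' problem whose coefficient does not oscillate in time at any point. We close with two open questions in Section~\ref{sec:conclusion}.

\section{A motivating example: a moving interface}\label{sec:example}
Let $\kappa>1$ and let $|D_x|$ be the Fourier multiplier with symbol $|\xi|$. We take $V=L^2(\R)$ and $H=H^{-1/2}(\R)$ with the norm $\|(1+|D_x|)^{-1/2}v\|_{L^2}$, so that $V'=H^{-1}(\R)$. With $\beta=\kappa$ on $(-\infty,0)$ and $\beta=1$ on $[0,\infty)$, consider
\[
a(t,v,w)\coloneqq\int_\R\beta(x+\sqrt\kappa\,t)\,v\,w\dd x,\qquad\text{i.e.,}\qquad(\Lambda y)(t)=(1+|D_x|)\big(\beta(\cdot+\sqrt\kappa\,t)\,y(t)\big).
\]
An interface moves to the left and lowers the coefficient from $\kappa$ to $1$. Hence, the form is nonincreasing, and all states in \eqref{eq:OCP} belong to $H^1(0,T;H)$, see Lemma~\ref{lem:forward} below.

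We look for an adjoint state which travels with the interface. This leads to a singular integral equation with a piecewise constant coefficient, and such equations are classically solved by complex powers \cite{Muskhelishvili}. Put $\gamma\coloneqq1-s_\kappa\in(0,\frac12)$, so that $\pi\gamma=\arctan\sqrt\kappa-\arctan(1/\sqrt\kappa)$. The function $F(\zeta)\coloneqq(1+i\sqrt\kappa)\zeta^{-\gamma}$ is holomorphic in the upper half-plane, with boundary values
\[
F(x)=\big(\beta(x)+i\sqrt\kappa\big)\,\beta(x)^{-1/2}|x|^{-\gamma}.
\]
Choose a real $\chi\in C_c^\infty(\R)$ with $\chi=1$ on $[-1,1]$ and set $\Phi(x)\coloneqq\chi(x)\beta(x)^{-1/2}|x|^{-\gamma}$. Then $\Phi\in L^2(\R)$ and $\chi F=\beta\Phi+i\sqrt\kappa\,\Phi$.

Since $F/(\zeta+i)$ belongs to the Hardy space $H^2$, its Fourier transform is an $L^2$-function supported in $[0,\infty)$. The Fourier transform of $\chi F$ is the convolution of this function with a Schwartz function, so it decays rapidly as $\xi\to-\infty$. As $|D_x|+i\partial_x$ has the symbol $|\xi|-\xi$, we get $(|D_x|+i\partial_x)(\chi F)\in L^2(\R)$. Taking the real part yields
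\begin{equation}\label{eq:profile}
|D_x|(\beta\Phi)-\sqrt\kappa\,\Phi'\in L^2(\R).
\end{equation}
Consequently, the function
\begin{equation}\label{eq:wave}
\lambda(t)\coloneqq(T-t)\,\Phi(\cdot+\sqrt\kappa\,t)
\end{equation}
lies in $C([0,T];V)\cap C^1([0,T];V')$ and satisfies $\lambda(T)=0$ and $-\lambda'+\Lambda\lambda\in C([0,T];V)$. By Proposition~\ref{prop:companion} below, it is the adjoint state of \eqref{eq:OCP} for some $y_d\in L^2(0,T;H)$.

Suppose that $\lambda\in H^s(0,T;H)$ for some $s\in(0,1)$. Then $\lambda/(T-t)\in H^s(0,T/2;H)$, and therefore
\[
\int_0^{T/4}\|\Phi(\cdot+\sqrt\kappa\,h)-\Phi\|_H^2\,\frac{\mathrm dh}{h^{1+2s}}<\infty .
\]
By Plancherel's theorem, this shows that
\begin{equation}\label{eq:transfer}
\lambda\in H^s(0,T;H)\quad\Longrightarrow\quad\Phi\in H^{s-1/2}(\R).
\end{equation}
For $0<h<\frac12$, we have $\|\Phi(\cdot+h)-\Phi\|_{L^2}^2\ge\int_0^h(x^{-\gamma}-(x+h)^{-\gamma})^2\dd x=c\,h^{1-2\gamma}$ with $c>0$. Hence, $\Phi\notin H^{1/2-\gamma}(\R)$, and
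\begin{equation}\label{eq:loss}
\lambda\notin H^{s_\kappa}(0,T;H).
\end{equation}
Thus, the multiplier and the optimal control are strictly less regular than the state.

\section{Problem setting and optimality conditions}\label{sec:setting}
We identify the dual companion in Subsection~\ref{subsec:companion}. Subsections~\ref{subsec:line} and~\ref{subsec:monotone} collect standard tools in the form needed later.

\subsection{The maximal regularity space and its dual companion}\label{subsec:companion}
Let $V$ and $H$ be real separable Hilbert spaces with a dense embedding $V\hookrightarrow H$, and let $T>0$ and $\kappa>1$. A \emph{$\kappa$-form} is a map $a:[0,T]\times V\times V\to\R$ which is measurable in $t$, bilinear and symmetric in the other arguments, and satisfies
\[
\|v\|_V^2\le a(t,v,v)\le\kappa\|v\|_V^2,\qquad t\in[0,T],\ v\in V.
\]
Every bounded, coercive and symmetric form is of this kind after rescaling the norm of $V$. For a bilinear form $m$, we write $m[v]\coloneqq m(v,v)$. We call $a$ \emph{nonincreasing} if $t\mapsto a(t)[v]$ is nonincreasing for every $v\in V$.

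Let $W\coloneqq L^2(0,T;V)\cap H^1(0,T;V')\hookrightarrow C([0,T];H)$. By Lions' theorem \cite{Lions61}, see also \cite[Thm.~3.1]{ADF}, the map $y\mapsto(y'+\Lambda y,y(0))$ is an isomorphism from $W$ onto $L^2(0,T;V')\times H$. By time reversal, so is $\lambda\mapsto(-\lambda'+\Lambda\lambda,\lambda(T))$. Our state space is the Banach space
\[
\calX\coloneqq\big\{y\in H^1(0,T;H)\cap L^\infty(0,T;V):\Lambda y\in L^2(0,T;H)\big\}
\]
with the sum of the three norms. Its elements are weakly continuous with values in $V$. With $\calH\coloneqq L^2(0,T;H)\simeq\calH'$ and $\calP\coloneqq\calH\times V'$, we thus obtain bounded operators
\[
\calA:\calX\to\calP'=\calH\times V,\quad\calA y\coloneqq(y'+\Lambda y,y(0)),\qquad\quad E:\calX\to\calH,\quad Ey\coloneqq y.
\]
We say that $a$ has \emph{maximal regularity} if $\calA$ is an isomorphism.

Provided that $E$ has dense range, the dual companion of $(\calX,E,\calA)$ then consists of all $p\in\calP$ with $\calA'p\in E'(\calH')$. By \cite[Prop.~4.4]{PS}, it is represented by any triple of a Banach space $\Xd$, a linear map $\Ed:\Xd\to\calP$ and an isomorphism $\Ad:\Xd\to\calH'$ with $\calA'\Ed=E'\Ad$. For every $\kappa$-form, we define
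\[
\Xd\coloneqq\{\lambda\in W:-\lambda'+\Lambda\lambda\in\calH,\ \lambda(T)=0\},\qquad\Ed\lambda\coloneqq(\lambda,\lambda(0)),\qquad\Ad\lambda\coloneqq-\lambda'+\Lambda\lambda,
\]
with the norm $\|\Ad\lambda\|_\calH$.

\begin{prpstn}\label{prop:companion}
Let $a$ be a $\kappa$-form with maximal regularity. Then $E$ has dense range, and $(\Xd,\Ed,\Ad)$ represents the dual companion of $(\calX,E,\calA)$. As $y_d$ ranges over $\calH$, both the adjoint states and the optimal controls of \eqref{eq:OCP} range over all of $\Xd$.
\end{prpstn}
\begin{proof}
By Lions' theorem, $\Ad$ is an isomorphism onto $\calH$. Integration by parts in $W$ gives
\begin{equation}\label{eq:green}
\langle\calA y,\Ed\lambda\rangle_{\calP',\calP}=\langle\Ad\lambda,Ey\rangle_\calH,\qquad y\in\calX,\ \lambda\in\Xd,
\end{equation}
that is, $\calA'\Ed=E'\Ad$. If $\Ad\lambda$ is orthogonal to $E(\calX)$, then \eqref{eq:green} and the surjectivity of $\calA$ give $\lambda=0$. Hence, $E$ has dense range.

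By \eqref{eq:green}, the gradient of the strongly convex reduced cost at $u$ is $\alpha u-\lambda$, where $\Ad\lambda=y_d-\calA^{-1}(u,0)$. Thus, optimality is equivalent to $u^*=\lambda/\alpha$ together with \eqref{eq:adjoint}. A given $\lambda\in\Xd$ is obtained from the target $y_d\coloneqq\calA^{-1}(\lambda/\alpha,0)+\Ad\lambda$.
\end{proof}

\subsection{Extension to the real line}\label{subsec:line}
We extend $a$ by $a(0)$ for $t<0$ and by $a(T)$ for $t>T$. Let $|D|$ and $\calJ$ be the Fourier multipliers in time with symbols $|\tau|$ and $i\sgn\tau$. They map real functions to real functions, $\calJ$ is a skew-adjoint isometry, and $\partial_t=\calJ|D|$. We denote the norm of $L^2(\R;H)$ by $\|\cdot\|$, and its inner product and the pairings extending it by $\langle\cdot,\cdot\rangle$. Further, we set
\[
\VV\coloneqq L^2(\R;V),\qquad\HH^s\coloneqq H^s(\R;H)\ \text{ with norm }\|(1+|D|)^s\cdot\|,\qquad\EE\coloneqq\VV\cap\HH^{1/2},
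\]
and $\Delta_hz\coloneqq z(\cdot+h)-z$. The operators
\[
M_\vartheta\coloneqq\cos\vartheta\,\partial_t+\sin\vartheta\,|D|,\qquad\vartheta\in[0,\pi],
\]
connect the forward derivative $M_0=\partial_t$ with the backward derivative $M_\pi=-\partial_t$. The hidden coercivity argument of Kaplan \cite{Kaplan}, see also \cite{AE,DZ}, applies along the whole path.

\begin{lmm}\label{lem:line}
For $\vartheta\in[0,\pi]$, the operator $M_\vartheta+\Lambda:\EE\to\EE'$ is an isomorphism. The norm of its inverse $R_\vartheta$ is bounded in terms of $\kappa$ and the norm of the embedding $V\hookrightarrow H$. If $\lambda\in\Xd$ and $f$ is the extension of $\Ad\lambda$ by zero, then $R_\pi f=\lambda$ on $[0,T]$ and $R_\pi f=0$ on $[T,\infty)$.
\end{lmm}
\begin{proof}
With $\delta\coloneqq1/(2\kappa)$, we have for $z\in\EE$
\[
\big\langle(M_\vartheta+\Lambda)z,\,z+\delta\cos\vartheta\,\calJ z\big\rangle\ge(\sin\vartheta+\delta\cos^2\vartheta)\,\big\||D|^{1/2}z\big\|^2+\tfrac12\|z\|_\VV^2 .
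\]
Here, $\sin\vartheta+\delta\cos^2\vartheta\ge\delta$, and $I+\delta\cos\vartheta\,\calJ$ is invertible on $\EE$. Hence, the Lax--Milgram lemma proves the first two claims. The function $z\coloneqq R_\pi f$ satisfies $z'=\Lambda z-f\in L^2(\R;V')$. On $(T,\infty)$, the function $\|z(t)\|_H^2$ is therefore nondecreasing and integrable, so it vanishes. Uniqueness in $W$ gives $z=\lambda$ on $[0,T]$.
\end{proof}

\subsection{Nonincreasing forms}\label{subsec:monotone}
Let $a$ be nonincreasing. Such a form need not have bounded variation in operator norm, as Section~\ref{sec:example} shows. We therefore work in increasing finite-dimensional subspaces $V_n$ whose union is dense in $V$. On $V_n$, the distributional derivative of $-a$ is a positive semidefinite matrix-valued measure supported in $[0,T]$. We write it as $m_r\dd\nu(r)$, where $\nu$ is its trace and the $m_r$ are positive semidefinite forms on $V_n$. Then
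\begin{equation}\label{eq:layer}
a(t)=\tfrac12\big(a(0)+a(T)\big)-\tfrac12\int\sgn(t-r)\,m_r\dd\nu(r)\ \text{ for a.e.\ }t,\qquad\int m_r\dd\nu(r)=a(0)-a(T).
\end{equation}
If $t_1<t_2$ are not atoms of $\nu$ and $z\in H^1(t_1,t_2;V_n)$, the product rule reads
\begin{equation}\label{eq:product}
2\int_{t_1}^{t_2}a(t,z,z')\dd t=a(t_2)[z(t_2)]-a(t_1)[z(t_1)]+\int_{(t_1,t_2)}m_r[z(r)]\dd\nu(r).
\end{equation}
The following consequence is the classical energy estimate, cf.\ \cite{Lions61,Savare}.

\begin{lmm}\label{lem:forward}
Every nonincreasing $\kappa$-form has maximal regularity.
\end{lmm}
\begin{proof}
Let $(g,y_0)\in\calH\times V$, and let $y_n$ be the Galerkin solutions of $y'+\Lambda y=g$ with $y_n(0)\to y_0$ in $V$. We test with $y_n'$ and drop the last term in \eqref{eq:product} to obtain
\[
\int_0^t\|y_n'\|_H^2\dd r+\|y_n(t)\|_V^2\le\kappa\|y_n(0)\|_V^2+\|g\|_\calH^2\qquad\text{for a.e.\ }t\in(0,T).
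\]
A weak limit of $(y_n)$ belongs to $\calX$ and solves $\calA y=(g,y_0)$. Injectivity follows from $\calX\subset W$.
\end{proof}

For the backward equation, the dropped term has the unfavorable sign. Let $\lambda\in\Xd$ and $f$ be as in Lemma~\ref{lem:line}. Applying that lemma in $V_n$, we obtain $z_n\in H^1(\R;V_n)$ with $z_n=0$ on $[T,\infty)$ and
\begin{equation}\label{eq:galerkin}
-\langle z_n',\zeta\rangle+\langle\Lambda z_n,\zeta\rangle=\langle f,\zeta\rangle\quad\text{for all }\zeta\in L^2(\R;V_n),\qquad\|z_n\|_\VV\le C\|f\|.
\end{equation}
Here and below, $C$ is independent of $n$ and $f$. Every weak limit of $(z_n)$ in $\VV$ solves the backward equation and vanishes on $(T,\infty)$, so it equals $\lambda$ on $[0,T]$. Hence, bounds on $z_n$ which are uniform in $n$ carry over to $\lambda$.

\section{Regularity of the dual companion}\label{sec:main}
We treat general forms with maximal regularity in Subsection~\ref{subsec:general}, nonincreasing forms in Subsection~\ref{subsec:sharp}, and Dini continuous nonincreasing forms in Subsection~\ref{subsec:dini}.

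\subsection{More than half a derivative}\label{subsec:general}
Lemma~\ref{lem:line} shows $\Xd\hookrightarrow H^{1/2}(0,T;H)$ for every $\kappa$-form. We now transport a part of the additional regularity of the state along the path $M_\vartheta$. Each step combines interpolation with a Neumann series, as in the argument of Meyers \cite{Meyers}.

\begin{thrm}[General forms]\label{thm:general}
If a $\kappa$-form has maximal regularity, then $\Xd\hookrightarrow H^s(0,T;H)$ for some $s>\frac12$. On the other hand, for every $s>\frac12$, there are spaces $V\hookrightarrow H$, a number $\kappa>1$ and a $\kappa$-form with maximal regularity such that $\Xd\not\subset H^s(0,T;H)$.
\end{thrm}
\begin{proof}
Call $\vartheta\in[0,\pi]$ \emph{good} if $R_\vartheta$ maps $\HH^{s-1}$ boundedly into $\HH^s$ for some $s\in(\frac12,1]$.

We first show that $0$ is good with $s=1$. Let $f\in\HH^0$ and $z\coloneqq R_0f$. Let $\tilde z$ solve the same equation on $\R$ with the constant form $a(0)$. By the spectral theorem, $\tilde z\in\HH^1\cap C(\R;V)$. On $(-\infty,0)$, the function $\|z(t)-\tilde z(t)\|_H^2$ is nonincreasing and integrable, hence zero. Thus, $z\in H^1(-\infty,0;H)$ and $z(0)\in V$. Maximal regularity gives $z|_{[0,T]}\in\calX$, and in particular $z(T)\in V$. The spectral theorem for $a(T)$ then yields $z\in H^1(T,\infty;H)$. As $z$ is continuous in $H$, we conclude $z\in\HH^1$, and the closed graph theorem provides the bound.

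By Lemma~\ref{lem:line}, the operators $R_\vartheta:\HH^{-1/2}\to\HH^{1/2}$ have a common bound $C_0$. Let $\vartheta$ be good with exponent $s$, and let $\vartheta'\in[0,\pi]$ satisfy $|\vartheta'-\vartheta|\le1/(2C_0)$. The symbol of $M_{\vartheta'}-M_\vartheta$ is bounded by $|\vartheta'-\vartheta|\,|\tau|$. Hence,
\[
K\coloneqq R_\vartheta(M_{\vartheta'}-M_\vartheta)
\]
has norm at most $\frac12$ on $\HH^{1/2}$ and is bounded on $\HH^s$. By interpolation, there is $s'\in(\frac12,s)$ such that $K$ has norm less than one on $\HH^{s'}$, and $R_\vartheta:\HH^{s'-1}\to\HH^{s'}$ is bounded. On $\HH^{-1/2}$, we have $(I+K)R_{\vartheta'}=R_\vartheta$, so that
\[
R_{\vartheta'}=\sum_{j\ge0}(-K)^jR_\vartheta .
\]
This series also converges in the space of bounded operators from $\HH^{s'-1}$ to $\HH^{s'}$. Thus, $\vartheta'$ is good. After finitely many steps, we find that $\pi$ is good. Since $\HH^0\hookrightarrow\HH^{s-1}$ for $s\le1$, Lemma~\ref{lem:line} gives the first claim. The second one follows from \eqref{eq:loss} and Lemma~\ref{lem:forward}, because $s_\kappa\to\frac12$ as $\kappa\to\infty$.
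\end{proof}

\begin{rmrk}
Without maximal regularity of the state, there need not be any gain over $\frac12$. In Section~\ref{sec:example}, take instead
\[
\beta(x)=\tfrac{\kappa+1}2+\tfrac{\kappa-1}4\sum_{n\ge1}n^{-2}\cos(2^n\pi x)
\]
and $F=e^G$, where $G$ is holomorphic and $\operatorname{Im}G$ is the Poisson extension of $\arctan(\sqrt\kappa/\beta)$. The functions $F^{\pm1}$ take values in sectors of opening $\pi\gamma<\frac\pi2$, so $F^{\pm1}/(\zeta+i)$ belong to the Hardy space $H^2$ by subordination. Hence, $\Phi\coloneqq\chi F/(\beta+i\sqrt\kappa)\in L^2(\R)$ is real, satisfies \eqref{eq:profile} and has $1/\Phi\in L^2(-1,1)$. Again, \eqref{eq:wave} defines an element $\lambda\in\Xd$.

If $\lambda\in H^{1/2+\eps}(0,T;H)$ with $0<\eps<\frac12$, then \eqref{eq:transfer} and \eqref{eq:profile} give $\Phi,\beta\Phi\in H^\eps(\R)$. The identity $\Phi\,\Delta_h\beta=\Delta_h(\beta\Phi)-\beta(\cdot+h)\Delta_h\Phi$ then implies $\|\Delta_h\beta\|_{L^1(-1,1)}=O(h^\eps)$. This is false: for $h=2^{-n}$, testing with $\cos(2^n\pi x)$ bounds this norm from below by $(\kappa-1)/(2n^2)$.
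\end{rmrk}

\subsection{The sharp exponent for nonincreasing forms}\label{subsec:sharp}
As in \cite{AE,DZ}, we derive time regularity in $H$ from fractional time regularity in $V$. Those works estimate a commutator, which requires smoothness of the form. We use instead that, by \eqref{eq:layer}, a monotone form is a positive superposition of sign functions. For $\sigma\in(0,\frac12)$ and a positive semidefinite form $m$ on $V_n$, let
\[
(z,\zeta)_{m}\coloneqq\int_\R m\big(|D|^\sigma z,|D|^\sigma\zeta\big)\dd t,\qquad|z|_m^2\coloneqq(z,z)_m,\qquad(S_rz)(t)\coloneqq\sgn(t-r)\,z(t).
\]
The next lemma rests on the Helson--Szeg\H{o} estimate for the angle between past and future \cite{HS}, here for a power weight. We include the proof because the constant matters.

\begin{lmm}\label{lem:sign}
For $z\in H^1(\R;V_n)$ and $r\in\R$, we have $S_rz\in H^\sigma(\R;V_n)$ and
\[
|(S_rz,z)_m|\le\frac{|z|_m^2}{\cos\pi\sigma},\qquad|S_rz|_m^2\le\frac{1+\sin\pi\sigma}{1-\sin\pi\sigma}\,|z|_m^2 .
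\]
\end{lmm}
\begin{proof}
After diagonalizing $m$ and translating, we may assume that $z$ is scalar, $m(v,w)=vw$ and $r=0$. Let $z_\pm\coloneqq1_{\{\pm t>0\}}z$. Integration by parts shows $\tau\hat z_\pm\in L^2+L^\infty$ for the unitary Fourier transform, whence $z_\pm\in H^\sigma(\R)$. Put $p\coloneqq|z_+|_m$ and $q\coloneqq|z_-|_m$.

The functions $\hat z_+$ and $\overline{\hat z_-}$ belong to the Hardy space $H^2$ of the lower half-plane. So do their products with $(i\tau)^\sigma$, as one sees by using the bounded holomorphic factors $(i\tau)^\sigma(1+i\eps\tau)^{-1}$ and letting $\eps\downarrow0$. The product of two such Hardy functions has integral zero, i.e.,
\[
\int_\R|\tau|^{2\sigma}e^{i\pi\sigma\sgn\tau}\,\hat z_+\overline{\hat z_-}\dd\tau=0 .
\]
Since $|1-e^{\pm i\pi\sigma}\cos\pi\sigma|=\sin\pi\sigma$, it follows that
\[
|(z_+,z_-)_m|=\Big|\int_\R|\tau|^{2\sigma}\big(1-e^{i\pi\sigma\sgn\tau}\cos\pi\sigma\big)\hat z_+\overline{\hat z_-}\dd\tau\Big|\le pq\sin\pi\sigma .
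\]
Using $(p^2+q^2)^2=(p^2-q^2)^2+(2pq)^2$ and the Cauchy--Schwarz inequality in $\R^2$, we obtain
\[
|z|_m^2\ge p^2+q^2-2pq\sin\pi\sigma\ge|p^2-q^2|\cos\pi\sigma=|(S_0z,z)_m|\cos\pi\sigma .
\]
Moreover, $|z|_m^2\ge(1-\sin\pi\sigma)(p^2+q^2)$ and $|S_0z|_m^2\le(1+\sin\pi\sigma)(p^2+q^2)$.
\end{proof}

\begin{thrm}[Sharp exponent]\label{thm:sharp}
For every nonincreasing $\kappa$-form and every $s\in(\frac12,s_\kappa)$, with $s_\kappa$ as in \eqref{eq:skappa},
\[
\Xd\hookrightarrow H^s(0,T;H)\cap H^{s-1/2}(0,T;V).
\]
For every $\kappa>1$, there are spaces $V\hookrightarrow H$ and a nonincreasing $\kappa$-form with $\Xd\not\subset H^{s_\kappa}(0,T;H)$.
\end{thrm}
\begin{proof}
The second claim is \eqref{eq:loss}. For the first one, let $\sigma\coloneqq s-\frac12$ and $c\coloneqq\cos\pi\sigma$. The condition $s<s_\kappa$ is equivalent to $c>\frac{\kappa-1}{\kappa+1}$, that is, to
\[
\delta\coloneqq\tfrac12\big(\kappa+1-\tfrac{\kappa-1}c\big)>0 .
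\]
Let $z=z_n$ solve \eqref{eq:galerkin}. By \eqref{eq:layer} and Fubini's theorem, we have for all $\zeta\in H^1(\R;V_n)$
\[
\langle\Lambda z,|D|^{2\sigma}\zeta\rangle=\tfrac12(z,\zeta)_{a(0)+a(T)}-\tfrac12\int(S_rz,\zeta)_{m_r}\dd\nu(r).
\]
For $\zeta=z$, Lemma~\ref{lem:sign} and $\int|z|_{m_r}^2\dd\nu(r)=|z|^2_{a(0)}-|z|^2_{a(T)}$ yield
\begin{equation}\label{eq:accretive}
\langle\Lambda z,|D|^{2\sigma}z\rangle\ge\tfrac12\big(\tfrac1c+1\big)|z|_{a(T)}^2-\tfrac12\big(\tfrac1c-1\big)|z|_{a(0)}^2\ge\delta\,\big\||D|^\sigma z\big\|_\VV^2 .
\end{equation}
For $\zeta=\calJ z$, the second estimate of the lemma and $|\calJ z|_m=|z|_m$ yield
\begin{equation}\label{eq:bounded}
|\langle\Lambda z,|D|^{2\sigma}\calJ z\rangle|\le C\,\big\||D|^\sigma z\big\|_\VV^2 .
\end{equation}
We test \eqref{eq:galerkin} with $|D|^{2\sigma}z$. Since $\langle z',|D|^{2\sigma}z\rangle=0$ and $2\sigma<s$, we obtain from \eqref{eq:accretive}
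\[
\delta\,\big\||D|^\sigma z\big\|_\VV^2\le\|f\|\,\|z\|_{\HH^s}.
\]
Next, we test with $-|D|^{2\sigma}\calJ z$. As $\langle z',|D|^{2\sigma}\calJ z\rangle=\||D|^sz\|^2$, estimate \eqref{eq:bounded} gives
\[
\big\||D|^sz\big\|^2\le\|f\|\,\|z\|_{\HH^s}+C\,\big\||D|^\sigma z\big\|_\VV^2\le C\|f\|\,\|z\|_{\HH^s}.
\]
Together with $\|z\|\le C\|f\|$, this shows $\|z\|_{\HH^s}+\|z\|_{H^\sigma(\R;V)}\le C\|f\|$, uniformly in $n$.
\end{proof}

\subsection{Balanced regularity under the Dini condition}\label{subsec:dini}
A \emph{modulus} is a continuous, concave and nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$. It satisfies the \emph{Dini condition} if $\int_0^1\omega(r)r^{-1}\dd r<\infty$, or equivalently, $\sum_{j\ge0}\omega(2^{-j})<\infty$. We say that $a$ has the modulus $\omega$ if
\[
\big|a(t)[v]-a(t')[v]\big|\le\omega(|t-t'|)\,\|v\|_V^2,\qquad t,t'\in[0,T],\ v\in V.
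\]

\begin{thrm}[Balanced regularity]\label{thm:dini}
If a nonincreasing $\kappa$-form has a modulus which satisfies the Dini condition, then $\Xd=\{\lambda\in\calX:\lambda(T)=0\}$.
\end{thrm}
\begin{proof}
The inclusion ``$\supset$'' is clear. For the converse, let $z=z_n$ solve \eqref{eq:galerkin}. We have to bound the last term in \eqref{eq:product}. Note that $\nu$ has no atoms. Let $h_j\coloneqq2^{-j}$, fix $j_0$ with $\sum_{j>j_0}\omega(h_j)\le1$, and define
\[
N(\zeta)^2\coloneqq\int m_r[\zeta(r)]\dd\nu(r),\qquad N_*\coloneqq\sup_{\rho\in\R}N\big(z(\cdot-\rho)\big),\qquad\Sigma^2\coloneqq\sum_{j>j_0}h_j^{-1}\|\Delta_{h_j}z\|_\VV^2 .
\]
Here, $N$ is a seminorm, and $N_*$ and $\Sigma$ are finite because $z\in H^1(\R;V_n)$. For $h>0$, the form $d_h(t)\coloneqq a(t)-a(t+h)=\int_{(t,t+h)}m_r\dd\nu(r)$ satisfies $0\le d_h(t)[v]\le\omega(h)\|v\|_V^2$.

We first estimate $N_*$ by $\Sigma$. Let $(P_h\zeta)(r)\coloneqq h^{-1}\int_r^{r+h}\zeta\dd t$. By Jensen's inequality and Fubini's theorem,
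\[
N(P_h\zeta)^2\le\frac1h\int_\R d_h(t-h)[\zeta(t)]\dd t\le\frac{\omega(h)}h\|\zeta\|_\VV^2 .
\]
As $P_h-P_{2h}=-\frac12P_h\Delta_h$, we have $z=P_{h_{j_0}}z-\frac12\sum_{j>j_0}P_{h_j}\Delta_{h_j}z$ with uniform convergence. The Cauchy--Schwarz inequality gives $N(z)\le C\|z\|_\VV+\frac12\Sigma$. The same bound holds for all translates of $z$, so that
\begin{equation}\label{eq:N}
N_*^2\le C\|f\|^2+\tfrac12\Sigma^2 .
\end{equation}

We now estimate $\Sigma$ by $N_*$. Testing \eqref{eq:galerkin} with $\Delta_{-h}\Delta_hz$ removes the time derivative and gives
\[
\int_\R a(t+h)[\Delta_hz(t)]\dd t=\langle f,\Delta_{-h}\Delta_hz\rangle+\int_\R d_h(t)\big(z(t),\Delta_hz(t)\big)\dd t .
\]
The last integrand is at most $\frac12\omega(h)\,d_h(t)[z(t)]+\frac12\|\Delta_hz(t)\|_V^2$. By Fubini's theorem,
\[
\int_\R d_h(t)[z(t)]\dd t=\int_0^hN\big(z(\cdot-\rho)\big)^2\dd\rho\le hN_*^2 .
\]
Hence, $h^{-1}\|\Delta_hz\|_\VV^2\le2h^{-1}\langle f,\Delta_{-h}\Delta_hz\rangle+\omega(h)N_*^2$. We sum over $h=h_j$ with $j>j_0$. The operator $\sum_jh_j^{-1}\Delta_{-h_j}\Delta_{h_j}$ has the symbol $\sum_j4h_j^{-1}\sin^2(h_j\tau/2)\le C|\tau|$. Therefore, $\Sigma^2\le C\|f\|\,\|z'\|+N_*^2$, and \eqref{eq:N} implies
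\[
N_*^2\le C\|f\|^2+C\|f\|\,\|z'\| .
\]

Finally, we test \eqref{eq:galerkin} with $-1_{(t,\infty)}z'$. By \eqref{eq:product} and $z=0$ on $[T,\infty)$,
\[
2\int_t^\infty\|z'\|_H^2\dd r+a(t)[z(t)]\le N_*^2+2\|f\|\,\|z'\|\le C\|f\|^2+C\|f\|\,\|z'\|,\qquad t\in\R .
\]
Letting $t\to-\infty$ gives $\|z'\|\le C\|f\|$, and then $\sup_t\|z(t)\|_V\le C\|f\|$. Thus, $\lambda\in H^1(0,T;H)\cap L^\infty(0,T;V)$, and $\Lambda\lambda=\Ad\lambda+\lambda'\in\calH$.
\end{proof}

\section{Application to the heat equation}\label{sec:heat}
The example of Section~\ref{sec:example} is nonlocal and has a discontinuous coefficient. We now show that regularity is also lost for the heat equation, for any modulus which violates the Dini condition. Let $\Omega=(0,1)$, $H=L^2(\Omega)$ and $V=H_0^1(\Omega)$ with $\|v\|_V=\|v_x\|_{L^2}$. We call a Borel function $c:[0,T]\times\Omega\to[1,\kappa]$ a \emph{$(\kappa,\omega)$-conductivity} if
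\[
0\le c(t,x)-c(t',x)\le\omega(t'-t),\qquad0\le t\le t'\le T,\ x\in\Omega .
\]
Then $a(t,v,w)=\int_\Omega c(t,x)v_xw_x\dd x$ is a nonincreasing $\kappa$-form with modulus $\omega$. It has maximal regularity by Lemma~\ref{lem:forward}.

\smallskip
\noindent\textbf{Construction of the conductivity.} Let $\kappa>1$ and let $\omega$ be a modulus which violates the Dini condition. We construct the time-reversed coefficient $k(t,x)=c(T-t,x)$. It increases only on a parabolic Cantor set, which is modeled on Garnett's planar example \cite{Garnett}.

Put $\omega_j\coloneqq\mu\,\omega(4^{-j}T/2)$, where $\mu\in(0,\frac18]$ is so small that $\omega_0\le\kappa-1$. Then $\sum_j\omega_j=\infty$, and $\omega_j/4\le\omega_{j+1}\le\omega_j$ by concavity. We define numbers $\eps_j$ and a set $\calS$ of indices recursively, starting from $\eps_0\coloneqq\omega_0$. If $\eps_j\le\omega_{j+1}$, then $j\in\calS$ and $\eps_{j+1}\coloneqq\eps_j$. Otherwise, $j\notin\calS$ and $\eps_{j+1}\coloneqq\eps_j/4$. By induction, $\omega_j/4<\eps_j\le\omega_j$. Since $\sum_{j\notin\calS}\eps_j\le\frac43\eps_0$, we obtain
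\begin{equation}\label{eq:diverge}
\sum_{j\in\calS}\eps_j=\infty .
\end{equation}

Next, we define families $\calQ_j$ of half-open boxes. The family $\calQ_0$ consists of $Q_0\coloneqq[\frac T2,T)\times[\frac13,\frac23)$. For $Q=I\times J\in\calQ_j$, let $I_1,\dots,I_4$ be the quarters of $I$ and $J_1,J_2$ the halves of $J$, in increasing order. If $j\in\calS$, the children of $Q$ are $I_2\times J_1$ and $I_4\times J_2$. If $j\notin\calS$, they are all eight products. The children of all boxes in $\calQ_j$ form $\calQ_{j+1}$. For $x\in[\frac13,\frac23)$, exactly $\eps_0/\eps_j$ boxes of $\calQ_j$ meet $\R\times\{x\}$. Thus,
\begin{equation}\label{eq:count}
\#\calQ_j=2^j\eps_0/\eps_j,\qquad|I|=4^{-j}T/2,\quad|J|=2^{-j}/3\quad\text{for }I\times J\in\calQ_j .
\end{equation}

Let $k_j(\cdot,x)$ be the continuous function with $k_j(0,x)=1$ which increases linearly by $\eps_j$ while $(t,x)$ crosses a box of $\calQ_j$ and is constant in between. For $i\ge j$, the functions $k_i$ and $k_j$ agree outside the boxes of $\calQ_j$ and at their initial and final times. Hence, $|k_i-k_j|\le\eps_j\to0$, and $k_j$ converges uniformly to a Borel function $k$. This function is nondecreasing in $t$, takes values in $[1,1+\eps_0]\subset[1,\kappa]$, and equals $1$ if $t\le\frac T2$ or $x\notin[\frac13,\frac23)$. If $4^{-j-1}T/2<t'-t\le4^{-j}T/2$, then
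\[
k(t',x)-k(t,x)\le2\eps_j\le8\mu\,\omega(t'-t)\le\omega(t'-t).
\]
For $t'-t>T/2$, the same bound follows from $\eps_0\le\omega(T/2)$. Therefore, $c(t,x)\coloneqq k(T-t,x)$ is a $(\kappa,\omega)$-conductivity.

For $Q=I\times J\in\calQ_j$, the function $k_j(\cdot,x)$ is the same for all $x\in J$. Hence, so is the value $k_Q$ of $k$ at the initial time of $Q$. If $j\in\calS$, the position of the two children shows that
\begin{equation}\label{eq:pattern}
k=k_Q\ \text{ on }(I_1\times J)\cup(I_3\times J_2),\qquad k=k_Q+\eps_j\ \text{ on }I_3\times J_1 .
\end{equation}

\smallskip
\noindent\textbf{Loss of regularity.} The pattern \eqref{eq:pattern} forces the heat flux to vary across $Q$ by an amount proportional to its own size. For a nondecreasing coefficient, a minimum principle keeps the flux from becoming small, so these variations accumulate over the scales.

\begin{thrm}\label{thm:heat}
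Let $\kappa>1$ and let $\omega$ be a modulus which violates the Dini condition. Then there are a $(\kappa,\omega)$-conductivity and $\lambda\in\Xd$ such that $\Ad\lambda\in C^\infty([0,T]\times\overline\Omega)$ and $\lambda\notin H^1(0,T;L^2(\Omega))$.
\end{thrm}
\begin{proof}
Let $k$ be as above. Choose $\rho\in C^\infty([0,1])$ which is constant on $[\frac13,\frac23]$ and satisfies $\rho(0)=0$ and $\rho(1)=1$. Choose $\eta\in C^\infty([0,T])$ with $\eta(0)=0$ and $\eta=1$ on $[\frac T4,T]$. Let $z\in W$ solve
\[
z_t-(kz_x)_x=\eta'(t)\big(x-\rho(x)\big)+\eta(t)\rho''(x),\qquad z(0)=0 .
\]
Then $\lambda\coloneqq z(T-\cdot)$ belongs to $\Xd$, and $\Ad\lambda$ is smooth. Suppose for a contradiction that $z_t\in L^2((0,T)\times\Omega)$.

For $t\le\frac T2$, we have $k=1$ and hence $z=\eta(t)(x-\rho(x))$. On $(\frac T4,T)\times\Omega$, put $v\coloneqq z_x+\rho'$ and $w\coloneqq kv$. Then $w=1$ for $t\le\frac T2$. Since $k\rho'=\rho'$, the equation reads $w_x=z_t$, so that $w\in L^2(\frac T4,T;H^1(\Omega))$. For all $t,t'\in(\frac T4,T)$ outside a null set, $z(t)$ and $z(t')$ belong to $H_0^1(\Omega)$, and integration by parts gives
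\begin{equation}\label{eq:flux}
\int_\Omega\big(v(t')-v(t)\big)\zeta\dd x=-\int_t^{t'}\!\!\int_\Omega w_x\,\zeta_x\dd x\dd r\qquad\text{for all }\zeta\in H^1(\Omega).
\end{equation}

\emph{Step 1: $w\ge1$ almost everywhere.} Let $\psi(r)\coloneqq\frac12-r$ for $r\le0$, $\psi(r)\coloneqq\frac12(1-r)^2$ for $0\le r\le1$, and $\psi(r)\coloneqq0$ for $r\ge1$. Then $\psi$ is convex, $\psi'$ is Lipschitz continuous and $r\psi'(r)\le\psi(r)$. Hence, $\psi(kv)/k$ is nonincreasing as a function of $k>0$. As a function of $v\in\R$, it is convex with derivative $\psi'(kv)$. Define $e(t)\coloneqq\int_\Omega\psi(w(t))/k(t)\dd x$, which vanishes for $t\le\frac T2$. For $0<h<\frac T4$ and a.e.\ $t>\frac T2$, the inequality $k(t-h)\le k(t)$, convexity and \eqref{eq:flux} give
\[
e(t)-e(t-h)\le\int_\Omega\psi'(w(t))\big(v(t)-v(t-h)\big)\dd x=-\int_\Omega1_{\{0<w(t)<1\}}\,w_x(t)\int_{t-h}^tw_x\dd r\dd x .
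\]
We divide by $h$, integrate over $(\frac T2,t_1)$ and let $h\to0$. At every Lebesgue point $t_1$ of $e$, this yields
\[
e(t_1)\le-\int_{T/2}^{t_1}\int_\Omega1_{\{0<w<1\}}\,w_x^2\dd x\dd t\le0 .
\]
Thus, $\psi(w)=0$, i.e., $w\ge1$. In particular, $v\ge1/\kappa$.

\emph{Step 2: a lower bound on each box.} Let $j\in\calS$, $Q=I\times J\in\calQ_j$ and $\ell\coloneqq|J|$, and put $g(t)\coloneqq\int_J|w_x(t)|\dd x$. For $i=1,2$, let $\zeta_i$ be the symmetric tent function on $J_i$ with integral one, so that $|\zeta_i'|\le16\ell^{-2}$. Define
\[
v_i(t)\coloneqq\int_\Omega v(t)\zeta_i\dd x\ge\frac1\kappa,\qquad w_i(t)\coloneqq\int_\Omega w(t)\zeta_i\dd x\ge1,\qquad L(t)\coloneqq\log\frac{v_2(t)}{v_1(t)} .
\]
By \eqref{eq:flux}, we have $|L(t')-L(t)|\le32\kappa\ell^{-2}\int_Ig\dd r$ for a.e.\ $t,t'\in I$. On the other hand, \eqref{eq:pattern} shows
\[
L=\log\frac{w_2}{w_1}\ \text{ on }I_1,\qquad L=\log\frac{w_2}{w_1}+\log\frac{k_Q+\eps_j}{k_Q}\ \text{ on }I_3 .
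\]
The last logarithm is at least $\eps_j/\kappa$, and $|\log(w_2/w_1)|\le|w_2-w_1|\le g$. Hence,
\[
\frac{\eps_j}\kappa\le g(t)+g(t')+32\kappa\ell^{-2}\int_Ig\dd r\qquad\text{for a.e.\ }t\in I_1,\ t'\in I_3 .
\]
We average over $t$ and $t'$ and use $|I|=\frac92T\ell^2$. With $A_Q\coloneqq|Q|^{-1}\iint_Q|w_x|\dd x\dd t$, this gives $\eps_j\le C\ell A_Q$, and therefore
\begin{equation}\label{eq:box}
2^{-j}\eps_j^2\le C\,|Q|\,A_Q^2,
\end{equation}
where $C$ depends only on $\kappa$ and $T$.

\emph{Step 3: summation.} Consider the nested partitions of $Q_0$ into $4^j\times2^j$ congruent boxes, and let $w^*$ be the supremum of the corresponding conditional expectations of $|w_x|$. By Doob's inequality, $\|w^*\|_{L^2(Q_0)}\le2\|w_x\|_{L^2(Q_0)}$. For $j\in\calS$ and $Q\in\calQ_j$, let $G_Q$ be the box $Q$ without its two children. These sets are pairwise disjoint, $|G_Q|=\frac34|Q|$, and $A_Q\le w^*$ on $G_Q$. By \eqref{eq:count} and \eqref{eq:box},
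\[
\eps_0\sum_{j\in\calS}\eps_j=\sum_{j\in\calS}\sum_{Q\in\calQ_j}2^{-j}\eps_j^2\le C\sum_{j\in\calS}\sum_{Q\in\calQ_j}\iint_{G_Q}(w^*)^2\dd x\dd t\le C\|z_t\|_{L^2(Q_0)}^2<\infty .
\]
This contradicts \eqref{eq:diverge}.
\end{proof}

\begin{crllr}\label{cor:equivalence}
For $\kappa>1$ and a modulus $\omega$, the following statements are equivalent:
\begin{enumerate}[label=(\roman*)]
\item $\omega$ satisfies the Dini condition.
\item For all spaces $V\hookrightarrow H$ and every nonincreasing $\kappa$-form with modulus $\omega$, the dual companion $\Xd$ is contained in the state space $\calX$.
\item For every $(\kappa,\omega)$-conductivity and every $y_d\in H^1(0,T;L^2(\Omega))$, the optimal control of \eqref{eq:OCP} belongs to $H^1(0,T;L^2(\Omega))$.
\end{enumerate}
\end{crllr}
\begin{proof}
Theorem~\ref{thm:dini} shows that (i) implies (ii), and Proposition~\ref{prop:companion} shows that (ii) implies (iii). If (i) fails, take the conductivity and $\lambda$ from Theorem~\ref{thm:heat}. The target $y_d\coloneqq\calA^{-1}(\lambda/\alpha,0)+\Ad\lambda$ belongs to $H^1(0,T;L^2(\Omega))$, whereas the corresponding optimal control $\lambda/\alpha$ does not.
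\end{proof}

\section{Conclusion}\label{sec:conclusion}
Maximal regularity for symmetric forms is not invariant under time reversal, so a dual companion can be less regular than its state space. More than half a time derivative always survives. For nonincreasing forms, the worst loss is $\frac1\pi\arcsin\frac{\kappa-1}{\kappa+1}$ derivatives, and the Dini condition is exactly what a modulus must satisfy to prevent any loss. Two questions remain open. Our extremal example is nonlocal, and we do not know the sharp exponent among scalar operators in divergence form. We also do not know whether, without monotonicity, the exponent in Theorem~\ref{thm:general} can be chosen to depend on $\kappa$ only.

\begin{thebibliography}{99}\small
\bibitem{AO} M.~Achache and E.~M. Ouhabaz. Lions' maximal regularity problem with $H^{1/2}$-regularity in time. \emph{J. Differential Equations}, 266:3654--3678, 2019.
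\bibitem{ADF} W.~Arendt, D.~Dier, and S.~Fackler. J.~L. Lions' problem on maximal regularity. \emph{Arch. Math.}, 109:59--72, 2017.
\bibitem{AE} P.~Auscher and M.~Egert. On non-autonomous maximal regularity for elliptic operators in divergence form. \emph{Arch. Math.}, 107:271--284, 2016.
\bibitem{BMV} S.~Bechtel, C.~Mooney, and M.~Veraar. Counterexamples to maximal regularity for operators in divergence form. \emph{Arch. Math.}, 123:199--209, 2024.
\bibitem{Dier} D.~Dier. Non-autonomous maximal regularity for forms of bounded variation. \emph{J. Math. Anal. Appl.}, 425:33--54, 2015.
\bibitem{DZ} D.~Dier and R.~Zacher. Non-autonomous maximal regularity in Hilbert spaces. \emph{J. Evol. Equ.}, 17:883--907, 2017.
\bibitem{Fackler} S.~Fackler. J.-L. Lions' problem concerning maximal regularity of equations governed by non-autonomous forms. \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire}, 34:699--709, 2017.
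\bibitem{Garnett} J.~Garnett. Positive length but zero analytic capacity. \emph{Proc. Amer. Math. Soc.}, 24:696--699, 1970.
\bibitem{HO} B.~H. Haak and E.~M. Ouhabaz. Maximal regularity for non-autonomous evolution equations. \emph{Math. Ann.}, 363:1117--1145, 2015.
\bibitem{HS} H.~Helson and G.~Szeg\H{o}. A problem in prediction theory. \emph{Ann. Mat. Pura Appl.}, 51:107--138, 1960.
\bibitem{Kaplan} S.~Kaplan. Abstract boundary value problems for linear parabolic equations. \emph{Ann. Scuola Norm. Sup. Pisa}, 20:395--419, 1966.
\bibitem{Lions61} J.-L. Lions. \emph{\'Equations diff\'erentielles op\'erationnelles et probl\`emes aux limites}. Springer, 1961.
\bibitem{Lions71} J.-L. Lions. \emph{Optimal Control of Systems Governed by Partial Differential Equations}. Springer, 1971.
\bibitem{Meyers} N.~G. Meyers. An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations. \emph{Ann. Scuola Norm. Sup. Pisa}, 17:189--206, 1963.
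\bibitem{Muskhelishvili} N.~I. Muskhelishvili. \emph{Singular Integral Equations}. Noordhoff, 1953.
\bibitem{Niebel} L.~Niebel. Lions' maximal regularity problem for divergence-form differential operators: failure at the $\frac12$-H\"older endpoint. arXiv:2608.11194, 2026.
\bibitem{OS} E.~M. Ouhabaz and C.~Spina. Maximal regularity for non-autonomous Schr\"odinger type equations. \emph{J. Differential Equations}, 248:1668--1683, 2010.
\bibitem{PS} T.~Preuster and M.~Schaller. Dual companions and improved regularity of Lagrange multipliers in optimal control. arXiv preprint, October 2026.
\bibitem{Savare} G.~Savar\'e. Parabolic problems with mixed variable lateral conditions: an abstract approach. \emph{J. Math. Pures Appl.}, 76:321--351, 1997.
\bibitem{Troeltzsch} F.~Tr\"oltzsch. \emph{Optimal Control of Partial Differential Equations}. American Mathematical Society, 2010.
\end{thebibliography}
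\end{document}
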